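\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\hP}{\widehat P}
\newcommand{\PP}{\mathbb P}
\newcommand{\hPP}{\widehat{\mathbb P}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\alarm}{\mathrm{alarm}}
\newcommand{\arrive}{\mathrm{arrive}}
\newcommand{\sink}{s_{\mathrm{sink}}}
\newcommand{\alg}{\texttt{MARE}}

\title{The State Threshold in Cooperative Multi-Agent\\ Reward-Free Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
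Barnea, Levy and Mansour showed that polynomially many parallel agents need about $H$ learning phases to explore a tabular MDP of horizon $H$. Their hard instance changes its dynamics at every step. We determine the tradeoff between phases and agents when the dynamics are stationary, and find that the horizon disappears from both resources.

With $S$ states and $A$ actions, $S$ phases of $\tilde O(S^7A^2/\epsilon^2)$ agents suffice to learn the trajectory distribution of every policy to total variation $\epsilon$. Neither bound depends on $H$, even logarithmically. More generally, for $H>S$ and fixed accuracy, the number of agents that is necessary and sufficient with $\rho$ phases is $A^{(1+o(1))S/\rho}$, up to factors polynomial in $S$ and $A$. For long horizons, the lower bound holds even if every agent may choose its initial state.
\end{abstract}

\section{Introduction}

A fleet of robots, or a cluster of simulators, can run many episodes at once. What it cannot parallelize is the cycle of collecting data, updating a model and deploying new policies. Barnea, Levy and Mansour~\cite{BLM} asked how the number $\rho$ of these cycles, called \emph{learning phases}, trades off against the number $m$ of agents in reward-free exploration. They proved that $H$ phases and $\tilde O(S^6H^6A/\epsilon^2)$ agents suffice, and that $\rho<H$ phases require $\Omega(A^{(H-1)/\rho}/\rho)$ agents.

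This is a discouraging answer for long episodes. However, the lower bound hides a fresh secret action at each timestep, while a physical system or a simulator usually obeys the same laws throughout an episode. For such \emph{stationary} dynamics, the number of episodes needed for learning is known to be independent of $H$, at two extremes of adaptivity. Li, Wang and Yang~\cite{LWY} use a single phase and $(SA)^{O(S)}/\epsilon^5$ episodes. Zhang, Ji and Du~\cite{ZJD} use polynomially many episodes and replan after each one. This leaves the question of~\cite{BLM} open: how much parallel time does a stationary environment require?

\textbf{Our contributions.} We show that the answer is governed by the number of states.
\begin{itemize}
\item \textbf{Upper bound.} For every horizon, $S$ phases of $\tilde O(S^7A^2/\epsilon^2)$ agents suffice. For any $k>0$, so do $S/k+O(\log S\log(S/\epsilon))$ phases of $\tilde O(S^7A^{k+1}/\epsilon^2)$ agents (Theorem~\ref{thm:main}). A simpler variant covers small $\rho$. In particular, one phase needs only $\tilde O(S^2A^{S+1}/\epsilon^2)$ agents, which replaces the factor $(SA)^{O(S)}$ of~\cite{LWY} by the optimal exponential rate (Theorem~\ref{thm:few}).
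\item \textbf{Lower bound.} When $H\ge S$, every $\rho$-phase algorithm needs $A^{\lfloor (S-2)/\rho\rfloor}/(12\rho)$ agents. For long horizons this remains true when agents can start anywhere, so it is not merely the cost of finding distant states (Theorem~\ref{thm:lower}).
\end{itemize}
Together these bounds identify the exponent of the tradeoff for every $\rho$ (Corollary~\ref{cor:tight}). The results are statistical: our main algorithm takes time exponential in $S$.

Layer-by-layer exploration cannot give such bounds, because there are too many layers. Our algorithm instead eliminates stationary policies that have nothing left to teach it. The main step of the analysis charges the phases spent on different parts of the episode to \emph{disjoint} sets of states.

\subsection{Related Work}

\textbf{Reward-free.} The problem was formalized in~\cite{Jin}. For time-dependent dynamics, matching bounds on its sample complexity appear in~\cite{Menard,RC}. For stationary dynamics, \cite{ZDJ} gives a sequential algorithm with polylogarithmic dependence on $H$.

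\textbf{Cooperative and batched RL.} Besides~\cite{BLM}, bounds of order $H$ on the number of phases are known for regret minimization~\cite{ZJZJ}, for linear MDPs~\cite{Huang}, and implicitly for reward-agnostic exploration~\cite{LYCF}. These works treat time-dependent dynamics. Dimension-dependent lower bounds on adaptivity in discounted linear problems are given in~\cite{Johnson}.

\textbf{Horizon-free RL.} Following a question of Jiang and Agarwal~\cite{JA}, guarantees independent of $H$ were obtained in~\cite{LWY,ZJD} and sharpened in~\cite{ZZFD}. These works concern a single reward and do not study the tradeoff with the number of phases.

\textbf{Borrowed ideas.} We obtain stationary policies by discounting, as in~\cite{LWY}. Running a stationary policy after a planned roll-in comes from~\cite{ZJD}, and Lemma~\ref{lem:slack} is a variant of the horizon comparisons in~\cite{ZJD,ZZFD}. Our trimming of unlikely states adapts the auxiliary dynamics of~\cite{BLM}. Alarms are a randomized form of the escape event of $E^3$~\cite{KS}, and sampling from the surviving candidates is in the spirit of Clarkson's algorithms~\cite{Clarkson}.

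\section{Preliminaries}

\textbf{Markov decision process.} A stationary MDP has a set $\calS$ of $S\ge2$ states, a set $\calA$ of $A\ge2$ actions, an initial state $s_0$, a horizon $H$, and an unknown kernel $P(\cdot\mid s,a)$ that is used at every step. An episode produces a trajectory $(s_0,a_0,\dots,s_{H-1},a_{H-1},s_H)$. We write $z=(s,a)$ for a state-action pair.

\textbf{Policies and rules.} A \emph{policy} may be randomized and may depend on the whole history. A \emph{rule} is a deterministic stationary policy $\sigma:\calS\to\calA$, so there are $A^S$ rules. We write $\PP^\pi_x$ for probabilities under $P$ when $\pi$ starts from $x$, and omit $x$ when it is $s_0$. The same probabilities under an estimate $\hP$ are written $\hPP^\pi_x$.

\textbf{Reward-free exploration.} The learner outputs a kernel $\hP$, which may use an extra absorbing state $\sink$. We call $\hP$ \emph{$\epsilon$-accurate} if, for every policy, the trajectory distributions under $P$ and $\hP$ are within total variation distance $\epsilon$. Planning in such a model gives a $2\epsilon$-optimal policy for every reward, stationary or not, whose total over an episode lies in $[0,1]$. This is the normalization of~\cite{JA,LWY,ZJD}. If each step can earn a unit reward, as in~\cite{BLM}, the error is $2\epsilon H$.

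\textbf{Cooperative multi-agent exploration.} We use the protocol of~\cite{BLM}. In each phase $i=0,\dots,\rho-1$, the learner assigns a policy to each of $m$ agents, based on the earlier phases. The agents run independent episodes and report their trajectories when the phase ends.

Throughout, $\tilde O$ hides logarithms of $S,A,\rho,1/\epsilon,1/\delta$. It never hides a dependence on $H$.

\section{Upper Bound}\label{sec:upper}

If $m$ may be polynomial in $H$, the argument behind $E^3$ already suggests $S$ phases: each phase samples one more state so often that it never needs attention again. Without factors of $H$, this fails for two reasons.

First, a state is not learned once and for all. A transition of probability $1/H$ matters if some policy can attempt it $H$ times. To see it, the learner must find a loop that repeats the attempt, and the safety of that loop depends on other rare transitions. The number of relevant scales grows with $H$.

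Second, the episode has a deadline. There are only $A^S$ rules, but reaching a state before time runs out may call for a time-dependent policy. Discounting replaces such a policy by a rule at small cost only when ample time remains.

We handle the first difficulty with alarms and the second with windows.

\textbf{Alarms.} Along with $\hP$, the learner keeps a rate $\lambda(z)\in(0,1]$ for each pair, inversely proportional to the number of samples behind $\hP(\cdot\mid z)$. Imagine that at each step $t$, once $a_t$ is chosen, an alarm sounds with probability $\lambda(s_t,a_t)$. Alarms are only an accounting device: they do not affect the dynamics and agents do not see them. Let $\tau$ be the first step with an alarm. The model will be reliable until time $\tau$, so the goal is to make $\tau<H$ unlikely under every policy.

\textbf{Windows.} Let $G$ be the least positive integer with $2^G\ge768\lceil G\ln(2S+1)\rceil S^3/\epsilon^2$, and set
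\[
J=\lceil G\ln(2S+1)\rceil=O(\log S\log(S/\epsilon)),\qquad L=\lceil400(S+\ln(4SA\rho/\delta))\rceil .
\]
Define $R_0=H$, $R_{j+1}=R_j-\lceil R_j/G\rceil$ and $t_j=H-R_j$. Window $j$ consists of the steps $t_j\le t<t_{j+1}$. It takes about a $1/G$ fraction of the $R_j$ steps that remain when it begins.

\textbf{Probes and roll-ins.} A \emph{probe} is a triple $u=(x,j,\gamma)$ with $x\in\calS$, $0\le j<J$ and $\gamma\in\{2^{-1},\dots,2^{-G}\}$. Its \emph{candidate set} holds the rules that still appear to raise an alarm within $R_j$ steps from $x$ with probability at least $\gamma$.

A \emph{roll-in} for $(x,j)$ is a policy started from $s_0$, together with a stopping time $T\le t_j$. It \emph{arrives} if $s_T=x$ and $\tau\ge T$, and it \emph{raises an alarm} if $\tau<T$. The algorithm uses the roll-in that maximizes $\hPP(\arrive)-\hPP(\alarm)$, which is found by backward induction.

\textbf{Estimation.} After a phase, split the agents into two fixed halves. For each pair $z$, let $X_1,\dots,X_{m/2}$ be the numbers of visits to $z$ by the agents of the first half. Let $b_z$ be the largest integer $b\ge1$ with
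\begin{equation}\label{eq:b}
\textstyle\sum_{l=1}^{m/2}\min\{X_l/b,\,1\}\ge4L,
\end{equation}
and let $b_z=0$ if there is none. Suppose that $1/(b_z+1)<\lambda(z)$ and that the second half made at least $Lb_z$ transitions from $z$. Then set $\lambda(z)=1/(b_z+1)$, and let $\hP(\cdot\mid z)$ be the empirical distribution of the first $Lb_z$ of these transitions, ordered by agent and then by time. Otherwise leave both unchanged.

\begin{algorithm}[ht]
\caption{Multi-Agent Rule Elimination (\alg)}
\begin{algorithmic}[1]
\State Set $\lambda_0\equiv1$ and $\hP_0(\sink\mid z)=1$ for all $z$. For each probe $u$, let $C_0(u)$ contain all rules.
\For{phase $i=0,\dots,\rho-1$}
\State Compute the best roll-in for each $(x,j)$ under $(\hP_i,\lambda_i)$.
\For{each agent, independently}
\State Draw a uniform probe $u=(x,j,\gamma)$ and a uniform $\sigma\in C_i(u)$ (any rule if $C_i(u)=\emptyset$).
\State Follow the roll-in for $(x,j)$ until its stopping time, then follow $\sigma$.
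\EndFor
\State Obtain $(\hP_{i+1},\lambda_{i+1})$ by the estimation step.
\State For each $u=(x,j,\gamma)$, set $C_{i+1}(u)=\{\sigma\in C_i(u):\hPP^\sigma_x(\tau<R_j)\ge\gamma\text{ under }(\hP_{i+1},\lambda_{i+1})\}$.
\EndFor
\State Output $\hP_\rho$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$ and $k>0$. Suppose that $\rho\ge S/k+J$, or that $k=1$ and $\rho\ge S$. Let $m$ be even with
\[
m\ \ge\ 62000\,\frac{LJ^2G\,S^6A^{k+1}}{\epsilon^2}\ =\ \tilde O\!\left(\frac{S^7A^{k+1}}{\epsilon^2}\right).
\]
Then, for every horizon $H$, the output of \alg{} is $\epsilon$-accurate with probability at least $1-\delta$.
\end{theorem}

When $\rho$ is small the additive term $J$ matters, and it is better to drop the windows.

\begin{theorem}\label{thm:few}
An $\epsilon$-accurate model can be learned with probability at least $1-\delta$
\begin{itemize}
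\item[(a)] in one phase with $\tilde O(S^2A^{S+1}/\epsilon^2)$ agents, for every $H$;
\item[(b)] in $\rho$ phases with $\tilde O(A^{S/\rho+1})\cdot(S/\epsilon)^{O(\sqrt S)}$ agents, for every $\rho\ge1$ and $H>S$.
\end{itemize}
\end{theorem}

\paragraph{Discussion.} The exponent of $\epsilon$ in Theorem~\ref{thm:main} is optimal~\cite{Jin}. Each agent runs a deterministic policy that depends on the state, the time, and one bit recording whether the roll-in has stopped. When $H\le S$, the algorithm of~\cite{BLM} already uses $\mathrm{poly}(S,A,1/\epsilon)$ agents. Thus $\min\{S,H\}$ phases always suffice with a polynomial, horizon-free number of agents.

\subsection{Analysis}

We outline the proof here. Appendix~\ref{app:upper} gives it in full.

\textbf{Candidate sets shrink.} After a phase, the mixture of policies just played raises an alarm with probability $O(LSA/m)$. Every surviving candidate of a probe $(x,j,\gamma)$ raises one with probability $\Omega(\gamma)$ from $x$. So once the roll-in reaches $x$ reliably, each phase removes all but an $A^{-k}$ fraction of the candidates.

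\textbf{Small regions are learned quickly.} Suppose that a rule raises an alarm with probability $2\gamma$ without leaving a set $W$ of states. Then so do all $A^{S-|W|}$ rules that agree with it on $W$, and all of them are candidates. This cannot last for $\lceil|W|/k\rceil$ phases of shrinking.

\textbf{Key step: each state is charged once.} Treating the windows one after another would cost $S/k$ phases for each window. To avoid this, order the states by the earliest time at which they can be reached with significant probability. Consider a trajectory that raises an alarm in window $j$, and let $x$ be the earliest state, in this order, that it visits between the start of the window and the alarm.

A roll-in to $x$ needs only the states that precede $x$ in the order. From $x$ to the alarm, the trajectory avoids all of those states. The phases needed to learn the roll-in, and those needed to explore from $x$, are therefore charged to disjoint sets. Induction over the windows gives a total of $\sum_j\lceil|W_j|/k\rceil$ phases, where $\sum_j|W_j|\le S$.

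\section{Lower Bound}

The lower bound applies to arbitrary policies, and to the easier task of optimizing one reward that is known in advance.

\begin{theorem}\label{thm:lower}
Let $1\le\rho\le S-2$ and $H\ge S$. Suppose that an algorithm with $\rho$ phases and $m$ agents finds a $0.1$-optimal policy with probability at least $3/4$, for every stationary MDP and every known reward with total in $[0,1]$. Then
\[
m\ge\frac{A^{\lfloor(S-2)/\rho\rfloor}}{12\rho}.
\]
There is an absolute constant $c$ such that, for $H\ge(SA)^{cS}$, this holds even if the algorithm may choose the initial state of every agent.
\end{theorem}

\begin{proof}[Proof sketch]
The states lie on a cycle, and each has one secret safe action. If every mistake is fatal, we get the hidden key of~\cite{BLM}, written along the states instead of along time. This gives the first claim.

For the second claim, split the cycle into blocks and make mistakes in each block far less dangerous than those in the previous block. An agent can detect mistakes in a block only by surviving many laps, and for that it must know all the safe actions of the previous block. Hence each phase reveals at most one block, wherever the agents start. The full proof is in Appendix~\ref{app:lower}.
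\end{proof}

\begin{corollary}\label{cor:tight}
Fix $\epsilon\le1/20$ and $\delta\le1/4$. Let $m^\star(\rho)$ be the least number of agents with which $\rho$ phases yield an $\epsilon$-accurate model with probability $1-\delta$. As $S\to\infty$, uniformly over $A\ge2$, $H>S$ and $1\le\rho\le S-2$,
\[
\ln m^\star(\rho)=(1+o(1))\,\frac S\rho\,\ln A\ \pm\ O(\ln(SA)).
\]
In particular, $\Theta(S\log A/\log(SA))$ phases are necessary and sufficient for $\mathrm{poly}(S,A)$ agents.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, since $\lfloor(S-2)/\rho\rfloor\ge S/\rho-3$. For $\rho\ge S^{1/4}$, apply Theorem~\ref{thm:main} with $k=S/(\rho-J)$, noting that $J=O(\log^2S)$. For $\rho<S^{1/4}$, apply Theorem~\ref{thm:few}(b), noting that $\sqrt S\log S=o(S/\rho)$.
\end{proof}

\section{Discussion and Future Work}

In a stationary environment, the horizon threshold of~\cite{BLM} stops growing at $S$. Beyond that point, longer episodes cost neither more phases nor more agents. Our bounds match up to polynomial factors for $\rho=1$, and also for $\rho\ge J+\sqrt{SJ}$, where $S/(\rho-J)\le S/\rho+1$. In between, they match only in the leading term of the exponent.

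We leave three questions open. The first is whether $\tilde O(S)$ phases can be achieved in polynomial time with a horizon-free number of agents; \alg{} enumerates all rules. The second is whether $A^{S/\rho}\mathrm{poly}(S,A,1/\epsilon)$ agents suffice for every $\rho$. The third is the best polynomial dependence on $S$.

\appendix

\section{Upper Bound}\label{app:upper}

\subsection{Definitions}

We realize the alarms by independent uniform variables $U_t\in[0,1]$: step $t$ has an alarm if $U_t\le\lambda(s_t,a_t)$. Let $\tau_i$ be the first alarm under $\lambda_i$. The rates only decrease, so $\tau_0\le\tau_1\le\cdots$. Probabilities involving $\tau_i$ always refer to a fresh trajectory, with $\lambda_i$ held fixed. Since $P$ is stationary, we may also consider trajectories longer than $H$.

Given the earlier phases, all agents in phase $i$ independently follow one randomized policy, which we call $\mu_i$.

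\begin{definition}
The pair $(\hP,\lambda)$ is \emph{valid} if $\KL(\hP(\cdot\mid z)\,\|\,P(\cdot\mid z))\le\lambda(z)/100$ whenever $\lambda(z)<1$.
\end{definition}

\begin{definition}
A \emph{run} consists of a start state, a policy and a bounded stopping time $T$. It raises an alarm if $\tau<T$. Its \emph{record} is the trajectory up to $(s_\tau,a_\tau)$, marked as an alarm, if $\tau<T$. Otherwise its record is the trajectory up to $s_T$.
\end{definition}

\subsection{The Good Event}

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, every pair $(\hP_i,\lambda_i)$ is valid and
\begin{equation}\label{eq:quiet}
\PP^{\mu_i}(\tau_{i+1}<H)\le16LSA/m\qquad\text{for all }i<\rho.
\end{equation}
This holds however the policies $\mu_i$ are chosen.
\end{lemma}

\begin{proof}
Let $\delta'=\delta/(4SA\rho)$. Fix a phase and a pair $z$, and condition on the earlier phases. Let $Y(b)$ be the sum in~\eqref{eq:b} and let $\varphi(b)=\E Y(b)$. Both are nonincreasing and tend to $0$.

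Let $b^+$ be the least $b\ge1$ with $\varphi(b)\le2L$. Let $b^-$ be the largest $b\ge1$ with $\varphi(b)\ge8L$, or $0$ if there is none. By Lemma~\ref{lem:conc}(a), $Y(b^+)\ge4L$ has probability at most $e^{-2L/3}$. If $b^-\ge1$, then $Y(b^-)<4L$ has probability at most $e^{-L}$. Outside these events $b^-\le b_z<b^+$, so
\[
\varphi(b_z+1)<8L,\qquad\text{and}\qquad\varphi(b_z)>2L\ \text{ if }b_z\ge1 .
\]

Now condition also on the first half, and suppose $b_z\ge1$. The sum corresponding to $Y(b_z)$ over the second half has mean above $2L$. It is therefore at least $L$, except with probability $e^{-L/4}$. In that case the second half makes at least $Lb_z$ transitions from $z$.

We may generate these transitions by reading successive entries of an infinite i.i.d.\ sequence with law $P(\cdot\mid z)$, independent of the first half. By Lemma~\ref{lem:conc}(b), except with probability $\delta'$, the empirical law of the first $Lb_z$ entries has divergence at most
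\[
\frac{2(S+\ln(1/\delta'))}{Lb_z}\le\frac1{200\,b_z}\le\frac1{100(b_z+1)}.
\]

Each of the four failure probabilities is at most $\delta'$. After a union bound over pairs and phases, every update preserves validity, and $\lambda_{i+1}(z)\le1/(b_z+1)$ for all $z$.

Finally, a trajectory with $X$ visits to $z$ has an alarm at $z$ with probability at most $\min\{X\lambda_{i+1}(z),1\}$. Under $\mu_i$, the mean of this quantity is at most $\varphi(b_z+1)/(m/2)<16L/m$. Summing over $z$ gives~\eqref{eq:quiet}.
\end{proof}

For the rest of this appendix we assume that this event holds.

\subsection{Comparing $\hP$ with $P$}

\begin{lemma}\label{lem:transfer}
Let $(\hP,\lambda)$ be valid. For every run, the laws of its record satisfy $\KL(\hPP\|\PP)\le\hPP(\alarm)/100$. Consequently, for every event $E$ determined by the record,
\[
\Big|\sqrt{\PP(E)}-\sqrt{\hPP(E)}\Big|\le\tfrac1{10}\sqrt{\hPP(\alarm)} .
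\]
In particular, $0.81\,\hPP(\alarm)\le\PP(\alarm)\le1.21\,\hPP(\alarm)$.
\end{lemma}

\begin{proof}
The two laws differ only in the transitions that follow steps without an alarm. Such steps have $\lambda(z)<1$. By the chain rule and validity,
\[
\KL(\hPP\|\PP)\le\frac1{100}\,\widehat\E\sum_t\mathbf 1[t<T,\ t\le\tau]\,\lambda(s_t,a_t)=\frac{\hPP(\alarm)}{100}.
\]
The second claim follows from data processing and the inequality $\sum_\omega(\sqrt{p_\omega}-\sqrt{q_\omega})^2\le\KL(p\|q)$. For the last claim, take $E$ to be the alarm event.
\end{proof}

\begin{lemma}\label{lem:accurate}
If $(\hP,\lambda)$ is valid and $\max_\pi\PP^\pi(\tau<H)\le\epsilon^2/2$, then $\hP$ is $\epsilon$-accurate.
\end{lemma}

\begin{proof}
Run any policy with $T=H$. By Lemma~\ref{lem:transfer} and Pinsker's inequality, the two laws of the record are within total variation $\sqrt{\PP(\alarm)/162}\le\epsilon/18$. Without an alarm, the record is the whole trajectory. So every set $D$ of trajectories satisfies
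\[
\PP(D)\le\PP(D,\text{ no alarm})+\epsilon^2/2\le\hPP(D)+\epsilon/18+\epsilon^2/2\le\hPP(D)+\epsilon.\qedhere
\]
\end{proof}

\subsection{The Candidate Sets}

\begin{lemma}\label{lem:shrink}
Let $u=(x,j,\gamma)$ be a probe.
\begin{itemize}
\item[(a)] If $\PP^\sigma_x(\tau_i<R_j)\ge2\gamma$, then $\sigma\in C_i(u)$.
\item[(b)] If the roll-in for $(x,j)$ in phase $i$ arrives with true probability at least $\alpha>0$, then
\[
|C_{i+1}(u)|\le\frac{20LSA\cdot SJG}{m\,\alpha\gamma}\,|C_i(u)|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For every $i'\le i$ we have $\PP^\sigma_x(\tau_{i'}<R_j)\ge2\gamma$. By Lemma~\ref{lem:transfer}, the estimate of this probability under $(\hP_{i'},\lambda_{i'})$ is at least $2\gamma/1.21\ge\gamma$. So $\sigma$ has passed every test.

(b) We may assume $C_i(u)\ne\emptyset$. There are $SJG$ probes, so $\mu_i$ draws $u$ and a rule of $C_{i+1}(u)$ with probability $|C_{i+1}(u)|/(SJG\,|C_i(u)|)$. With probability at least $\alpha$, it then starts this rule at $x$ with at least $R_j$ steps left. By Lemma~\ref{lem:transfer}, the rule then raises a $\lambda_{i+1}$-alarm with probability at least $0.81\gamma$. By~\eqref{eq:quiet}, the product of these three numbers is at most $16LSA/m$. Finally, $16/0.81<20$.
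\end{proof}

\begin{lemma}\label{lem:many}
Let $x\in W\subseteq\calS$ and $R_j\ge1$. Suppose that
\[
q:=\max_\pi\PP^\pi_x\big(\tau_i<\lceil R_j/G\rceil\text{ and all states up to time }\tau_i\text{ lie in }W\big)\ge2^{3-G}.
\]
Then some probe $u=(x,j,\gamma)$ with $\gamma>q/16$ has $|C_i(u)|\ge A^{S-|W|}$.
\end{lemma}

\begin{proof}
Consider the MDP on $W$ that ends with reward $1$ at an alarm, and with reward $0$ on leaving $W$. Discount it by $g=2^{-G/R_j}$. Its optimal value at $x$ is at least $q\,g^{\lceil R_j/G\rceil-1}\ge q/2$. A discounted MDP has an optimal rule~\cite{Puterman}; call it $\sigma$.

Alarms at times $R_j$ or later contribute at most $g^{R_j}=2^{-G}\le q/8$ to the value of $\sigma$. Hence, with probability at least $q/4$, the rule $\sigma$ raises an alarm before time $R_j$ without leaving $W$. The same is true of all $A^{S-|W|}$ rules that agree with $\sigma$ on $W$. Since $2^{-G}\le q/8\le1/8$, some probe level satisfies $q/16<\gamma\le q/8$. Now apply Lemma~\ref{lem:shrink}(a).
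\end{proof}

\subsection{Each State Is Charged Once}

The following sets depend only on the true dynamics and are used only in the analysis.

\begin{definition}
Fix $\beta\in(0,1]$. Define sets $Z^\beta_t$ recursively, starting from $Z^\beta_{-1}=\emptyset$. A trajectory is \emph{$\beta$-admissible through $t$} if $s_h\in Z^\beta_h$ for all $0\le h\le t$. A state $y$ belongs to $Z^\beta_t$ if some policy gives probability at least $\beta$ to the event
\begin{equation}\label{eq:Z}
\{\text{for some }h\le t,\ s_h=y\text{ and the trajectory is $\beta$-admissible through }h-1\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:trim}
The sets $Z^\beta_t$ are nondecreasing in $t$ and nonincreasing in $\beta$. For every policy and every $t$, the probability of not being $\beta$-admissible through $t$ is less than $S\beta$.
\end{lemma}

\begin{proof}
The event~\eqref{eq:Z} grows with $t$. Monotonicity in $\beta$ follows by induction on $t$, since lowering $\beta$ enlarges the event and lowers the threshold.

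For a state $y$, let $h$ be the last time up to $t$ with $y\notin Z^\beta_h$. If admissibility first fails at $y$, and does so by time $t$, then~\eqref{eq:Z} occurs for $y$ and $h$. This has probability less than $\beta$. Sum over $y$.
\end{proof}

Let $\beta_0=\epsilon^2/(12S)$, and define
\begin{align*}
F_i(\beta,t)&=\max_\pi\PP^\pi(\tau_i\le t\text{ and the trajectory is $\beta$-admissible through }\tau_i),\\
B(n,j)&=\max\Big\{\textstyle\sum_{l=1}^j\lceil w_l/k\rceil:\ w_1,\dots,w_j\in\mathbb Z_{\ge0},\ \sum_lw_l\le n\Big\}.
\end{align*}
The function $B$ is nondecreasing in both arguments, and
\begin{equation}\label{eq:B}
B(n,j+1)\ge B(n-w,j)+\lceil w/k\rceil\qquad\text{for }0\le w\le n.
\end{equation}
Also $B(S,J)\le S/k+J$, and $B(S,J)=S$ when $k=1$. So the hypotheses of Theorem~\ref{thm:main} give $\rho\ge B(S,J)$.

\begin{lemma}\label{lem:rollin}
Let $x\in Z^\beta_d$ with $d\le t_j$, and suppose $F_i(\beta,d-1)\le\beta/8$. Then the roll-in for $(x,j)$ in phase $i$ arrives with true probability at least $\beta/2$.
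\end{lemma}

\begin{proof}
Take a policy witnessing $x\in Z^\beta_d$. Stop it at the first time $h$ at which $s_h=x$, or $s_h\notin Z^\beta_h$, or $h=d$. This is a roll-in for $(x,j)$.

Every step that it plays is admissible and occurs before time $d$, so $\PP(\alarm)\le\beta/8$. On the event~\eqref{eq:Z} it stops at $x$, so $\PP(\arrive)\ge7\beta/8$. Lemma~\ref{lem:transfer} then gives
\[
\hPP(\alarm)\le0.16\beta,\qquad\hPP(\arrive)\ge\big(\sqrt{7/8}-0.04\big)^2\beta\ge0.8\beta .
\]
The roll-in chosen by the algorithm therefore has $\hPP(\arrive)-\hPP(\alarm)\ge0.64\beta$. In particular it has $\hPP(\alarm)\le\hPP(\arrive)$. Applying Lemma~\ref{lem:transfer} to it gives $\PP(\arrive)\ge0.81\,\hPP(\arrive)\ge\beta/2$.
\end{proof}

\begin{proposition}\label{prop:main}
Let $m$ be as in Theorem~\ref{thm:main}. For all $0\le j\le J$, $-1\le t<t_j$, $\beta\in[\beta_0,1]$ and $B(|Z^\beta_t|,j)\le i\le\rho$,
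\[
F_i(\beta,t)\le\frac{j\beta}{8J}.
\]
\end{proposition}

\begin{proof}
We use induction on $j$, for all $t,\beta,i$ at once. For $j=0$ we have $t=-1$ and $F_i=0$.

Assume the claim for $j$ and consider $j+1$. If $t<t_j$, the claim follows from the monotonicity of $B$. So let $t_j\le t<t_{j+1}$ and $i\ge B(|Z^\beta_t|,j+1)$. Suppose, for a contradiction, that some policy $\pi$ witnesses $F_i(\beta,t)>(j+1)\beta/(8J)$.

By the induction hypothesis and monotonicity, $F_i(\beta,t_j-1)\le j\beta/(8J)$. Hence the event
\[
E=\{t_j\le\tau_i\le t\text{ and the trajectory is $\beta$-admissible through }\tau_i\}
\]
has $\PP^\pi(E)>\beta/(8J)$.

\emph{Step 1: choosing a probability scale.} Pick a state $y$ with $\PP^\pi(E,\ s_{t_j}=y)\ge\beta/(8JS)$. Put
\[
p=\PP^\pi(s_{t_j}=y),\qquad\beta'=\max\{\beta,\ p/S\}\in[\beta_0,1].
\]
We claim that $y\in Z^{\beta'}_{t_j}$. If $\beta'=\beta$, this holds because $E\cap\{s_{t_j}=y\}$ has positive probability. Otherwise, $\beta'$-admissibility through $t_j$ fails with probability less than $S\beta'=p$, by Lemma~\ref{lem:trim}. So some trajectory with $s_{t_j}=y$ is $\beta'$-admissible through $t_j$, which proves the claim.

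\emph{Step 2: choosing the earliest state.} For each state $s$, let $d(s)=\min\{h:s\in Z^{\beta'}_h\}$, with $\min\emptyset=\infty$. On $E\cap\{s_{t_j}=y\}$, select a state that minimizes $d$ among $s_{t_j},\dots,s_{\tau_i}$, breaking ties in a fixed order. Some state $x$ is selected on a sub-event $E'$ with $\PP^\pi(E')\ge\beta/(8JS^2)$. It satisfies $d(x)\le d(y)\le t_j$. Define
\[
Z'=Z^{\beta'}_{d(x)-1},\qquad W=Z^\beta_t\setminus Z'.
\]
Lemma~\ref{lem:trim} gives $Z'\subseteq Z^\beta_t$, so $|Z'|+|W|=|Z^\beta_t|$. On $E'$, the states $s_{t_j},\dots,s_{\tau_i}$ lie in $Z^\beta_t$ by admissibility, and outside $Z'$ by the choice of $x$. So they all lie in $W$. In particular $x\in W$.

\emph{Step 3: many candidates survive.} Define $q$ as in Lemma~\ref{lem:many}, for this $x$ and $W$. Window $j$ has $\lceil R_j/G\rceil$ steps. The Markov property at the first visit to $x$ from time $t_j$ on therefore gives $\PP^\pi(E')\le pq$. Since $p\le1$ and $p\le S\beta'$,
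\begin{equation}\label{eq:q}
q\ge\frac{\epsilon^2}{96JS^3}\ge2^{3-G},\qquad\beta'q\ge\frac{\epsilon^2}{96JS^4}.
\end{equation}
By Lemma~\ref{lem:many}, some probe $u=(x,j,\gamma)$ with $\gamma>q/16$ has $|C_i(u)|\ge A^{S-|W|}$.

\emph{Step 4: few candidates survive.} Let $i_0=B(|Z'|,j)$. By~\eqref{eq:B}, $i-i_0\ge\lceil|W|/k\rceil\ge1$. Since $d(x)-1<t_j$, the induction hypothesis gives $F_{i'}(\beta',d(x)-1)\le\beta'/8$ for all $i_0\le i'<i$. By Lemma~\ref{lem:rollin}, in each of these phases the roll-in for $(x,j)$ arrives with probability at least $\alpha=\beta'/2$.

By~\eqref{eq:q}, $\alpha\gamma\ge\beta'q/32\ge\epsilon^2/(3072JS^4)$. So by Lemma~\ref{lem:shrink}(b), each of these phases multiplies the number of candidates of $u$ by at most
\[
\frac{61440\,LJ^2G\,S^6A}{m\epsilon^2}<A^{-k}.
\]
Therefore $|C_i(u)|<A^{S-k(i-i_0)}\le A^{S-|W|}$, which contradicts Step 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
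Let $f(T)=\max_\pi\PP^\pi(\tau_\rho<T)$. Since $\rho\ge B(S,J)$, Proposition~\ref{prop:main} and Lemma~\ref{lem:trim} give
\[
f(t_J)\le F_\rho(\beta_0,t_J-1)+S\beta_0\le2S\beta_0=\epsilon^2/6.
\]
Moreover $R_J\le He^{-J/G}\le H/(2S+1)$. Lemma~\ref{lem:slack}, with $n=2S$ and $d=R_J$, gives $f(H)\le3f(t_J)\le\epsilon^2/2$. The theorem follows from Lemma~\ref{lem:accurate}.
\end{proof}

\subsection{Few Phases}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
(a) Let every agent follow a uniformly random rule from $s_0$, and apply the estimation step. By Lemma~\ref{lem:sum} and~\eqref{eq:quiet},
\[
\max_\pi\PP^\pi(\tau_1<H)\le\sum_\sigma\PP^\sigma(\tau_1<H)=A^S\,\PP^{\mu_0}(\tau_1<H)\le\frac{16LSA^{S+1}}m .
\]
By Lemma~\ref{lem:accurate}, any even $m\ge32LSA^{S+1}/\epsilon^2$ suffices.

(b) Set
\[
\theta=\epsilon^2/2,\qquad N=\lceil\sqrt S\,\rceil,\qquad c=\lceil2(S+1)/N\rceil,\qquad\gamma=\tfrac12(\theta/2)^{N+1}(S+1)^{-c},
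\]
so that $1/\gamma=(S/\epsilon)^{O(\sqrt S)}$. Run \alg{} with the single probe $(s_0,0,\gamma)$, whose roll-in stops at once. Lemma~\ref{lem:shrink} holds with $\alpha=1$, and with $1$ in place of the number of probes $SJG$. If $m>20LSA^{1+S/\rho}/\gamma$, the candidate set is therefore empty after $\rho$ phases. By Lemma~\ref{lem:shrink}(a), every rule then has $\PP^\sigma(\tau_\rho<H)<2\gamma$.

Suppose that some policy still has $\PP^\pi(\tau_\rho<H)\ge\theta$. Define $g$ by $g^{H/N}=\theta/2$, and let $\sigma$ be a rule that maximizes $\E g^{\tau_\rho}$ over all policies. Put $d=\lfloor H/(S+1)\rfloor$. Since $H>S$, we have $d\ge H/(2S+2)$, and so $cd\ge H/N$. Then
\[
\theta g^H\le\E^\sigma g^{\tau_\rho}\le\PP^\sigma(\tau_\rho<H+cd)+g^H\theta/2 .
\]
Hence $\PP^\sigma(\tau_\rho<H+cd)\ge(\theta/2)^{N+1}$. Now apply Lemma~\ref{lem:slack} $c$ times, with $n=S$, to the MDP that allows only the actions of $\sigma$. This gives $\PP^\sigma(\tau_\rho<H)\ge2\gamma$, a contradiction. So Lemma~\ref{lem:accurate} applies.
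\end{proof}

\section{Lower Bound}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}.

\subsection{The Cyclic Key}

Let $k=\lfloor(S-2)/\rho\rfloor$ and $n=\rho k+1\le S-1$. Arrange $n$ states on a directed cycle that begins at $s_0$. Split them into consecutive blocks $K_0,\dots,K_{\rho-1}$ of size $k$, and a last block $K_\rho$ with one state. All other states lead to an absorbing trap outside the cycle.

Each state on the cycle has a \emph{key}, an action drawn uniformly and independently. Playing the key moves the agent to the next state. Any other action in block $K_i$ is a \emph{mistake}. It leads to the trap with probability $p_i$, and to the next state otherwise. The reward is $1$ for being on the cycle at step $H-1$, so the optimal value is $1$.

We use two choices of parameters.
\begin{itemize}
\item \emph{Fixed start.} Take $p_i=1$ for all $i$.
\item \emph{Free start.} Take $D=\lceil2nkA^k\ln A\rceil$, $N_i=D^{i+1}$ and $p_i=2k\ln A/N_i$. We require $H>nN_\rho$. Since $D\le3S^2A^{k+1}$ and $k\rho\le S$, we have $nN_\rho=(SA)^{O(S)}$.
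\end{itemize}

Fix all the randomness of the learner and its agents. Motion on the cycle is deterministic. So each agent is described by a \emph{plan}: a start state and the sequence of actions that it plays while it stays on the cycle. Its trajectory reveals only the time at which it falls into the trap, if it does.

\subsection{Each Phase Reveals One Block}

We couple the real interaction with a simulated one, in which phase $i$ uses only the keys of $K_0,\dots,K_i$. In the simulation, the plans of phase $i$ are then independent of the keys of $K_i$. We bound the probability that an agent's real and simulated outcomes differ when it follows its simulated plan.

\emph{Fixed start.} In simulated phase $i$, an agent that reaches $K_{i+1}$ falls at its next step. The two outcomes can differ only if the plan plays all $k$ keys of $K_i$ in its first lap. This has probability $A^{-k}$.

\emph{Free start.} In simulated phase $i$, mistakes in blocks after $K_i$ are harmless, and an agent that is still on the cycle after $nN_i$ steps then falls. Both interactions use the same coins to decide which mistakes are fatal. The outcomes can differ in only two ways.
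\begin{enumerate}
\item A mistake in a later block is fatal during the first $nN_i$ steps. This has probability at most $nN_ip_{i+1}=2nk\ln A/D\le A^{-k}$.
\item The simulated agent survives $nN_i$ steps. Over these steps, its plan assigns $N_i$ actions to each state of $K_i$. The key is a strict majority of these actions at all $k$ states with probability at most $A^{-k}$. Otherwise the plan contains at least $N_i/2$ mistakes in $K_i$, and it survives them with probability at most $e^{-p_iN_i/2}=A^{-k}$.
\end{enumerate}
In both settings, a union bound over agents and phases shows that the two interactions coincide, except with probability at most $3\rho mA^{-k}$.

\subsection{The Last Key Is Not Learned}

The output of the simulated interaction is independent of the key of $K_\rho$. Fix this output policy and all other keys, and consider two different values of the last key.

With a fixed start, every plan makes a fatal mistake under at least one of the two values, since $H-1\ge n$. With a free start, every plan contains at least $N_\rho/2$ mistakes in $K_\rho$ under at least one of them. It survives these mistakes with probability at most $A^{-k}\le1/2$.

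A policy is a mixture of plans, so its values under the two keys sum to at most $3/2$. Hence at most one value of the last key makes the output $0.1$-optimal. The simulated output thus succeeds with probability at most $1/A\le1/2$. For the real interaction we get
\[
3/4\le1/2+3\rho mA^{-k},
\]
that is, $m\ge A^k/(12\rho)$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Concentration]\label{lem:conc}\leavevmode
\begin{itemize}
\item[(a)] Let $Y$ be a sum of independent variables in $[0,1]$. If $\E Y\le M$, then $\Pr(Y\ge2M)\le e^{-M/3}$. If $\E Y\ge M$, then $\Pr(Y\le M/2)\le e^{-M/8}$.
\item[(b)] Let $\hat p$ be the empirical law of $n$ independent samples from a distribution $p$ on $S$ points. With probability at least $1-\delta'$, we have $n\,\KL(\hat p\|p)\le2(S+\ln(1/\delta'))$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the multiplicative Chernoff bound. For (b), Agrawal~\cite{Agrawal} proves that $\E e^{t\KL(\hat p\|p)}\le(1-t/n)^{-(S-1)}$ for $0\le t<n$. Take $t=n/2$ and apply Markov's inequality.
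\end{proof}

In the last two lemmas the alarm rates are fixed, and the set of available actions may depend on the state. Let $V_t(y)=\max_\pi\PP^\pi_y(\tau<t)$ and $f(t)=V_t(s_0)$. Both are nondecreasing in $t$.

\begin{lemma}[Shortening the horizon; compare~\cite{ZJD,ZZFD}]\label{lem:slack}
Let $n\ge S$ and $d\ge0$ be integers with $(n+1)d\le T$. Then
\[
f(T)\le\Big(1+\frac n{n+1-S}\Big)f(T-d).
\]
The factor equals $S+1$ for $n=S$, and is at most $3$ for $n=2S$.
\end{lemma}

\begin{proof}
Assume $d\ge1$ and fix a policy. For $0\le u<n$, let $E_u$ be the event that $s_{vd}=s_{ud}$ for some $u<v\le n$ and that, for the first such $v$, some step in $[vd,T)$ has an alarm. By the Markov property at time $vd$,
\[
\PP(E_u)\le\E\,V_{T-(u+1)d}(s_{ud})\le f(T-d).
\]
The last inequality holds because one may follow the given policy for $ud$ steps and then act optimally.

Among $s_0,s_d,\dots,s_{nd}$, at least $n+1-S$ entries are repeated later in this list. If $T-d\le\tau<T$, then $\tau\ge nd$, so at least $n+1-S$ of the events $E_u$ occur. Hence $(n+1-S)\,\PP(T-d\le\tau<T)\le nf(T-d)$. Adding $\PP(\tau<T-d)\le f(T-d)$ proves the lemma.
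\end{proof}

\begin{lemma}[The rules together dominate every policy]\label{lem:sum}
For every $T$, we have $f(T)\le\sum_\sigma\PP^\sigma(\tau<T)$, where the sum is over all rules.
\end{lemma}

\begin{proof}
Fix a state $x$. Let $V^a_t$ be the optimal value when only action $a$ is allowed at $x$. It suffices to prove that $V_t\le\sum_aV^a_t$, since we can then apply this to one state after another. We use $V_0=0$ and the Bellman equation
\[
V_t(y)=\max_c\Big\{\lambda(y,c)+(1-\lambda(y,c))\textstyle\sum_{y'}P(y'\mid y,c)\,V_{t-1}(y')\Big\}.
\]

We first show by induction on $t$ that
\begin{equation}\label{eq:sub}
V_t(y)\le V^b_t(y)+\textstyle\sum_{a\ne b}V^a_t(x)\qquad\text{for all $y$ and all actions $b$ at $x$}.
\end{equation}
Let $c$ be an optimal action for $V_t(y)$. Suppose that $y\ne x$ or $b=c$. Then $c$ is available at $y$ in the MDP restricted to $b$. Inserting~\eqref{eq:sub} for $t-1$ into the Bellman equation, and using $V^a_{t-1}(x)\le V^a_t(x)$, gives~\eqref{eq:sub} for $t$. When $y=x$, the right side of~\eqref{eq:sub} equals $\sum_aV^a_t(x)$ for every $b$, so the case $b=c$ covers all the others.

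In particular $V_t(x)\le\sum_aV^a_t(x)$ for all $t$. For $y\ne x$, every action at $y$ is available in every restricted MDP. A second induction on $t$ through the Bellman equation therefore gives $V_t(y)\le\sum_aV^a_t(y)$.
\end{proof}

\end{document}
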